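# GENERALIZED MINTY VECTOR EQUILIBRIUM-LIKE PROBLEMS AND A TRICHOTOMY FOR SIMILARITY-INVARIANT FAMILIES OF OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Yao identified the solutions of a generalized Minty vector equilibrium-like problem with the efficient solutions of a vector optimization problem, for pseudoinvex objectives satisfying several further conditions. Under Condition C and a mean value condition, we show that Minty solutions remain efficient for wider classes of objectives. We then prove converse results for Minty variational inequalities on convex sets and similarity-invariant families of objectives on $\mathbf R^n$. For a real-analytic family and any fixed number $\ell\ge3$ of criteria, Minty solutions are always efficient if and only if the members are all quasiconvex, all quasiconcave, or all strictly increasing transforms, without additional critical points, of polynomials of degree at most two. For $\ell=2$ the third class is larger, and we determine it. For locally Lipschitz families satisfying the scalar Minty principle, with arbitrarily many criteria, we obtain an exact trichotomy for weak efficiency and a necessary condition for efficiency.

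*2020 Mathematics Subject Classification.* 49J40, 90C29, 26B25, 49J52.

*Key words and phrases.* Minty vector variational principle, vector equilibrium-like problems, vector optimization, quasiconvexity, quadratic representation, Clarke subdifferential.

## 1. Introduction and preliminaries

Giannessi [11] proved that the efficient solutions of a differentiable convex vector optimization problem (VOP) are the solutions of a Minty vector variational inequality. Yang, Yang and Teo [13] extended this principle to pseudoconvex objectives. Nonsmooth and invex versions appear in [2, 3, 4]. Crespi, Ginchev and Rocca [8] treated general ordering cones and observed that the principle for weak efficiency fails for quasiconvex functions. For set-valued and infinite-dimensional versions, see [9, 10]. Ceng and Yao [5, Theorem 3.9] established the principle for equilibrium-like functions.

These works give sufficient conditions, each involving some form of convexity. Our purpose is to find out which hypotheses on the individual objectives can support the principle. Section 2 extends [5, Theorem 3.9] in its own setting. Section 3 contains two structure theorems. In Section 4 they are applied to variational inequalities on convex sets and to similarity-invariant families of functions on $\mathbf R^n$. For every $\ell\ge2$, Theorem 4.3 determines the real-analytic families for which Minty solutions are efficient. Theorems 4.6 and 4.9 deal with locally Lipschitz families and with the reverse implication. We know of no earlier classification of this kind.

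Let $K\subseteq\mathbf R^n$ be nonempty, let $f=(f_1,\dots,f_\ell)$ be locally Lipschitz near $K$, and put $Q=-\mathbf R^\ell_+\setminus\{0\}$. A point $\bar x\in K$ is an *efficient* solution of the VOP if $f(y)-f(\bar x)\notin Q$ for all $y\in K$. It is *weakly efficient* if this holds with $-\operatorname{int}\mathbf R^\ell_+$ in place of $Q$.

Write $\partial^cf=\partial^cf_1\times\dots\times\partial^cf_\ell$, where $\partial^c$ is the Clarke subdifferential. Let each $\phi_i:\mathbf R^n\times K\times K\to\mathbf R$ be *equilibrium-like*, that is, $\phi_i(u,x,y)=-\phi_i(u,y,x)$, and set $\Phi(\zeta,x,y)=(\phi_i(\zeta_i,x,y))_{i=1}^\ell$. We study two generalized Minty vector equilibrium-like problems, named as in [5].

**Problem (I).** GGMVELP: find $\bar x\in K$ such that
$$\Phi(\zeta,\bar x,x)\notin Q\quad\text{for all }x\in K\text{ and all }\zeta\in\partial^cf(x).$$

**Problem (II).** GWMVELP: find $\bar x\in K$ such that for each $x\in K$,
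$$\Phi(\zeta,\bar x,x)\notin-\operatorname{int}\mathbf R^\ell_+\quad\text{for some }\zeta\in\partial^cf(x).$$

**Definition 1.1** (see [5]). Let $\eta:K\times K\to\mathbf R^n$ and let $\phi$ be equilibrium-like. The set $K$ is *invex* if $x+t\eta(y,x)\in K$ for all $x,y\in K$ and $t\in[0,1]$. In this case $\eta$ satisfies *Condition C* with respect to $\phi$ if, for every such point $z=x+t\eta(y,x)$ and every $u$,

(a) $\eta(x,z)=-t\eta(y,x)$ and $\phi(u,z,x)=-t\phi(u,x,y)$;

(b) $\eta(y,z)=(1-t)\eta(y,x)$ and $\phi(u,z,y)=(1-t)\phi(u,x,y)$.

A function $g$ satisfies the *Lebourg mean value condition* with respect to $\phi$ if, for all distinct $x,y\in K$, it is locally Lipschitz near $[x,y]$ and $g(y)-g(x)\in\phi(\partial^cg(z),x,y)$ for some $z\in(x,y)$.

By the *standard case* we mean that $K$ is convex, $\eta(y,x)=y-x$ and $\phi_i(u,x,y)=\langle u,y-x\rangle$. Condition C then holds, and Problems (I) and (II) are Minty vector variational inequalities.

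A function $g$ is *quasiconvex* if $g\le\max\{g(x),g(y)\}$ on every segment $[x,y]$. It is *semistrictly quasiconvex* if $g(y)<g(x)$ implies $g<g(x)$ on $(x,y)$. The concave notions refer to $-g$. A locally Lipschitz $g$ is *pseudoconvex* if $g(y)<g(x)$ implies $\langle\xi,y-x\rangle<0$ for all $\xi\in\partial^cg(x)$.

**Lemma 1.2** (see [7, Chapter 2]). *Let $g:\mathbf R^n\to\mathbf R$ be locally Lipschitz.*

1. *The map $\partial^cg$ is upper semicontinuous with nonempty compact convex values. The support function of $\partial^cg(x)$ is the Clarke derivative $g^\circ(x;\cdot)$, and $0\in\partial^cg(x)$ at every local extremum.*
2. *We have $\partial^c(-g)=-\partial^cg$. If $S$ is an affine bijection with linear part $M$, then $\partial^c(g\circ S)(x)=M^{T}\partial^cg(Sx)$.*
3. *In the standard case, $g$ satisfies the Lebourg mean value condition.*
4. *The set $\partial^cg(x)$ is the convex hull of the limits of gradients $\nabla g(x_k)$ with $x_k\to x$. It contains $\nabla g(x)$ whenever this gradient exists.*

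**Theorem 1.3** (see [12, Theorem 20.12]). *A closed subgroup of a Lie group is an embedded Lie subgroup.*

## 2. Sufficiency results for GGMVELPs

We allow the subgradient in the usual definitions to be taken at another point of the path.

**Definition 2.1.** Let $K$ be invex and $\theta\in[0,1]$. With respect to $\phi$, a function $g$ is

(a) *$\theta$-quasiinvex* if $g(y)\le g(x)$ implies $\phi(\xi,x,y)\le0$;

(b) *$\theta$-pseudoinvex* if $g(y)<g(x)$ implies $\phi(\xi,x,y)<0$.

Both implications are required for all $x,y\in K$ and all $\xi\in\partial^cg(x+\theta\eta(y,x))$.

For $\theta=0$ these are the quasiinvexity and pseudoinvexity of [5]. In the standard case, quasiconvex $C^1$ functions are $0$-quasiinvex and quasiconcave $C^1$ functions are $1$-quasiinvex. Every polynomial $q$ of degree at most two satisfies (a) and (b) with $\theta=1/2$, because
$$q(y)-q(x)=\big\langle\nabla q\big(\tfrac{x+y}2\big),y-x\big\rangle. \tag{2.1}$$

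**Theorem 2.2.** *Let $K$ be invex, let $\eta$ satisfy Condition C with respect to each $\phi_i$, and fix $\theta\in[0,1]$. Suppose that each $f_i$ is $\theta$-quasiinvex and satisfies the Lebourg mean value condition with respect to $\phi_i$. If $0<\theta<1$, suppose also that each $f_i$ is $\theta$-pseudoinvex.*

(a) *Every solution of the GGMVELP is efficient.*

(b) *If $\theta=0$ and each $f_i$ is $0$-pseudoinvex, every efficient solution solves the GGMVELP.*

*Proof.* (a) Suppose that $f(y)-f(\bar x)\in Q$ with $\bar x,y\in K$. Put $d=\eta(y,\bar x)$ and $x_t=\bar x+td$. We use the known identities (compare [5, 14])
$$\eta(x_t,x_s)=(t-s)d,\qquad\phi_i(u,x_s,x_t)=(t-s)\phi_i(u,\bar x,y) \tag{2.2}$$
for distinct $s,t\in[0,1]$. To check them, let $s<t$. Then $x_s=x_t+\frac{t-s}{t}\eta(\bar x,x_t)$, and two applications of Condition C(a) give (2.2). Condition C(a) with parameter $1$ now gives $\eta(x_s,x_t)=-\eta(x_t,x_s)$. Together with the antisymmetry of $\phi_i$, this covers the other order.

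By Condition C(b), $\phi_i(\cdot,x_1,y)=0$. The mean value condition therefore gives $f(x_1)=f(y)$, and in particular $d\ne0$. Set
$$g_i(t)=f_i(x_t),\qquad D_i(t)=\phi_i(\partial^cf_i(x_t),\bar x,y).$$
For $s<t$, the mean value condition and (2.2) yield
$$g_i(t)-g_i(s)\in(t-s)D_i(r)\quad\text{for some }r\in(s,t). \tag{2.3}$$
It suffices to find $r\in(0,1)$ such that all the sets $D_i(r)$ lie in $(-\infty,0]$ and one of them contains a negative number. By (2.2), the test point $x_r$ then shows that $\bar x$ does not solve the GGMVELP.

*Case 1: $0<\theta<1$.* Take $r=\theta$.

*Case 2: $\theta=0$.* For $s<t$, quasiinvexity gives
$$g_i(t)\le g_i(s)\Rightarrow D_i(s)\subseteq(-\infty,0],\qquad g_i(s)\le g_i(t)\Rightarrow D_i(t)\subseteq[0,\infty). \tag{2.4}$$
Let $\tau_i$ be the infimum of those $s\in(0,1)$ for which $D_i(s)$ contains a positive number, with $\tau_i=1$ if there are none. Put $\tau=\min_i\tau_i$.

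We claim that $g_j(\tau)<g_j(0)$ for some $j$. This is clear if $\tau=1$, so let $\tau=\tau_j<1$. If $s\in(0,1)$ and $D_j(s)$ contains a positive number, then (2.4) gives $g_j(t)>g_j(s)$ and $D_j(t)\subseteq[0,\infty)$ for all $t>s$. By (2.3), $g_j$ is nondecreasing on $[\tau,1]$. For any such $s$,
$$g_j(\tau)\le g_j(s)<g_j(1)\le g_j(0),$$
which proves the claim. Hence $\tau>0$, and (2.3) applied to $g_j$ on $[0,\tau]$ supplies the required $r$.

*Case 3: $\theta=1$.* Now $g_i(t)\le g_i(s)$ implies $(t-s)D_i(t)\subseteq(-\infty,0]$. Thus the functions $-g_i(1-t)$ and the sets $D_i(1-t)$ satisfy (2.3) and (2.4). The increments over $[0,1]$ are unchanged, so the argument of Case 2 applies.

(b) If $\Phi(\zeta,\bar x,x)\in Q$ with $\zeta\in\partial^cf(x)$, then $\phi_i(\zeta_i,x,\bar x)\ge0$ for all $i$, strictly for some $j$. Pseudoinvexity gives $f_i(x)\le f_i(\bar x)$ for all $i$, and quasiinvexity gives $f_j(x)<f_j(\bar x)$. So $\bar x$ is not efficient. $\square$

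**Remark 2.3.** The case $\theta=0$ contains [5, Theorem 3.9]. Skewness, prequasiinvexity, semistrict prequasiinvexity and quasimonotonicity are not assumed, and (a) does not use pseudoinvexity. Looking for a common descent point near the start of the segment is the idea of [11, 13]. The cases $\theta=1$ and $\theta=1/2$ cover objectives that need not be quasiconvex, including arbitrary indefinite quadratics.

## 3. Structure results for objective functions

In this section $f$ is a scalar function on $\mathbf R^n$. A *section* of $f$ is a function $t\mapsto f(a+tv)$ on $\mathbf R$ with $v\ne0$.

**Definition 3.1.** The function $f$ is

(a) *quasiquadratic* if $f=\psi\circ q$, where $q$ is a polynomial of degree at most two and $\psi$ is strictly increasing on $q(\mathbf R^n)$ (we then say that $q$ *represents* $f$);

(b) *pseudoquadratic* if it is $C^1$ and has such a representation with $\nabla f(x)\ne0$ whenever $\nabla q(x)\ne0$;

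(c) a *plane wave* if $f(x)=\psi(\cos(\langle a,x\rangle+\beta))$ with $a\neq0$ and $\psi$ strictly increasing on $[-1,1]$.

Call $g:\mathbf R\to\mathbf R$ a *valley* with center $c$ if it is symmetric about $c$ and strictly increasing on $[c,\infty)$. Call $g$ a *hill* if $-g$ is a valley. A function of one variable is quasiquadratic exactly when it is constant, strictly monotone, a valley or a hill.

**Theorem 3.2.** *If $f:\mathbf R^n\to\mathbf R$ is continuous and all its sections are quasiquadratic, then $f$ is quasiquadratic.*

*Proof.* We may assume $n\ge2$. The hypothesis has the following consequence.

(S) A section with equal values at two distinct points is symmetric about their midpoint.

Suppose first that $f$ is nonconstant and no section is a valley or a hill. Then every level set is an affine subspace. Every point lies on a line along which $f$ is strictly monotone, so every nonempty level set disconnects $\mathbf R^n$ and is a hyperplane. These hyperplanes are disjoint, hence parallel. Thus $f$ is a continuous injective function of a linear form, and we are done.

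Replacing $f$ by $-f$ if necessary, we may now assume that some section is a valley.

*Step 1. Let $n=2$. If a section with direction $v$ is a valley, then $f$ is invariant under an affine reflection $R_v$ whose linear part sends $v$ to $-v$ and has determinant $-1$.*

Choose affine coordinates $(x,y)$ in which this valley is $f(\cdot,0)$, with center $0$. There are a number $\lambda$ and an open interval $J\ni0$ such that
$$f(0,y)<\lambda<\min\{f(-1,y),f(1,y)\}\qquad(y\in J).$$
For $y\in J$, the section $f(\cdot,y)$ must be a valley. Let $c(y)$ be its center, and define $r(y)>0$ by $f(c(y)\pm r(y),y)=\lambda$.

Fix $y_0<y_1$ in $J$. For $t\in\mathbf R$ put
$$y_t=(1-t)y_0+ty_1,\qquad c_t=(1-t)c(y_0)+tc(y_1),$$
$$r_t=(1-t)r(y_0)+tr(y_1),\qquad\rho_t=(1-t)r(y_0)-tr(y_1),$$
and let $\Delta(t,u)=f(c_t+u,y_t)-f(c_t-u,y_t)$. On each of the four lines $t\mapsto(c_t\pm r_t,y_t)$ and $t\mapsto(c_t\pm\rho_t,y_t)$, the function $f$ equals $\lambda$ at $t=0$ and $t=1$. By (S),
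$$\Delta(t,r_t)=\Delta(1-t,r_{1-t}),\qquad\Delta(t,\rho_t)=\Delta(1-t,\rho_{1-t})\qquad(t\in\mathbf R). \tag{3.1}$$

For $t\in[0,1]$, let $\sigma(t)$ be the sign of $c_t-c(y_t)$. Then $\Delta(t,u)$ has the sign of $u\sigma(t)$. For small $t>0$ we have $\rho_t>0>\rho_{1-t}$, so (3.1) gives both $\sigma(t)=\sigma(1-t)$ and $\sigma(t)=-\sigma(1-t)$. Hence $c(y_t)=c_t$ for small $t>0$. The slope of the chord of $c$ over $[y_0,y_1]$ is therefore the right derivative of $c$ at $y_0$, whatever $y_1$ is. It follows that $c$ is affine on $J$. After a shear, we may assume that $c=0$ on $J$.

Let $Y$ be the set of all $y\in\mathbf R$ for which $f(\cdot,y)$ is even. Thus $J\subseteq Y$. If $y_t\in Y$, both right-hand sides in (3.1) vanish. The numbers $r_{1-t}$ and $\rho_{1-t}$ cannot both be zero, so (S) gives $y_{1-t}\in Y$. Hence $Y$ is invariant under $y\mapsto y_0+y_1-y$ for all $y_0<y_1$ in $J$. Composing two such maps shows that it is invariant under all small translations. Therefore $Y=\mathbf R$, and we take $R_v(x,y)=(-x,y)$.

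*Step 2. The theorem holds for $n=2$.*

Let $G$ be the group of affine maps of determinant $1$ that preserve $f$. It is closed in the affine group. By continuity, every direction $w$ near $v$ carries a valley, so $G$ contains the uncountably many maps $R_vR_w$. By Theorem 1.3, $G$ is a Lie group of positive dimension, and it contains a nontrivial one-parameter subgroup.

The generator of this subgroup is a nonzero affine vector field with zero divergence. It therefore equals $(\partial_yq,-\partial_xq)$ for a nonconstant polynomial $q$ of degree at most two. Its nonstationary orbits are the connected components of the sets $\{q=s,\ \nabla q\ne0\}$, so $f$ is constant on these components. After an affine change of coordinates and a substitution $q\mapsto\alpha q+\beta$ with $\alpha\neq0$, the polynomial $q$ is one of
$$x,\qquad x^2,\qquad x^2+y^2,\qquad y-x^2,\qquad xy.$$

In the first two cases, continuity shows that $f$ depends only on $x$, and the conclusion follows from the hypothesis.

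In the third case $f=h(x^2+y^2)$. The even section $f(\cdot,0)$ shows that $h$ is constant or strictly monotone.

In the fourth case $f=h(y-x^2)$. The even section $f(\cdot,s)$ shows that $h$ is constant or strictly monotone on $(-\infty,s]$. Since $s$ is arbitrary, the same holds on $\mathbf R$.

In the last case, $f$ is constant on each branch of each hyperbola $xy=b\neq 0$ and, by continuity, on the union of the axes. For $s>0$, each of the lines $x+y=s$ and $x-y=s$ meets the axes in two points, so (S) applies to it. The symmetry of the first line links the two branches for every $b<0$. That of the second does so for every $b>0$. Hence $f=h(xy)$. The first line also shows that $h$ is constant or strictly monotone on $(-\infty,s^2/4]$, and hence on $\mathbf R$.

In the last three cases, one of $0$, $q$, $-q$ therefore represents $f$.

*Step 3. The theorem holds for $n\ge3$.*

Choose affine coordinates so that $t\mapsto f(te_1)$ is a valley with center $0$. On each plane containing $\mathbf Re_1$, Step 2 gives a representing polynomial, which we normalize to equal $t^2$ at $te_1$. These planes cover $\mathbf R^n$ and meet pairwise in $\mathbf Re_1$, so the polynomials define a function $q$ on $\mathbf R^n$. On every line $a+te_1$, the function $q$ is a monic quadratic in $t$, and $f$ is a valley centered at its vertex. Moreover,
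$$q(z)=s\ge0\quad\Longrightarrow\quad f(z)=f(\sqrt s\,e_1). \tag{3.2}$$

Let $\Pi$ be any affine plane parallel to $e_1$. By Step 2, $f|_\Pi$ is represented by a polynomial $p$, which we normalize to be monic in the direction $e_1$. On each line of $\Pi$ parallel to $e_1$, the quadratics $p$ and $q$ have the same vertex, so $p-q$ is constant there. On two such lines choose points $z,z'$ with $q(z)=q(z')\ge0$. By (3.2), $f(z)=f(z')$, and so $p(z)=p(z')$. Hence $p-q$ is constant on $\Pi$.

Every line lies in such a plane. Thus $f$ and $q$ order any two points in the same way, and $q$ is a polynomial of degree at most two on every line. Lagrange interpolation in each coordinate shows that $q$ is a polynomial. Its degree is at most two, as one sees on a line through $0$ along which its leading form does not vanish. $\square$

**Remark 3.3.** Property (S) is a form of the mixture symmetry of Chew, Epstein and Segal [6]. They obtained quadratic representations from it for monotone preferences over lotteries, on regions of quasiconcavity or quasiconvexity. The idea that this symmetry forces a quadratic representation is theirs. Theorem 3.2 concerns functions on all of $\mathbf R^n$, and it assumes neither monotonicity nor a fixed type of convexity.

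**Theorem 3.4.** *Let $f:\mathbf R^n\to\mathbf R$ be real analytic. If every nonconstant section is symmetric about each of its local extremum points, then $f$ is quasiquadratic or a plane wave.*

*Proof.* The local extremum points of a nonconstant section form a closed discrete set. If there are none, the section is strictly monotone. If there is exactly one, it is a valley or a hill. Otherwise, reflection in two consecutive extremum points shows that it is a plane wave in one variable, which we call a *wave*. If no section is a wave, Theorem 3.2 applies.

Suppose that $g(s)=f(p+sv)$ is a wave. Moving $p$ and rescaling $v$, we may assume that $g'(0)\ne0$ and that $1$ is a period. For $(p',u)$ near $(p,v)$, the section $s\mapsto f(p'+su)$ is nonconstant and has at least two local extrema, so it is also a wave.

The implicit function theorem gives a $C^1$ function $T$ near $v$ with
$$T(v)=1,\qquad f(p+T(u)u)=f(p).$$
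At $0$ and $T(u)$, the wave $s\mapsto f(p+su)$ has equal values and nonzero derivatives of the same sign. Hence $T(u)$ is a period of this wave.

Put $a=-\nabla T(v)$. For $w\in\mathbf R^n$ and large integers $k$, let $u_k=v+w/k$. Then
$$f(p+w+kv)=f(p+ku_k)=f\big(p+k(1-T(u_k))u_k\big)\longrightarrow g(\langle a,w\rangle).$$
If $w$ is small, $s\mapsto f(p+w+sv)$ is continuous and periodic. By the pigeonhole principle, some integers $k_j\to\infty$ tend to $0$ modulo its period. Along them, the left-hand side tends to $f(p+w)$. Thus $f(p+w)=g(\langle a,w\rangle)$ for small $w$, and by analyticity for all $w$. Since $f$ is nonconstant, $a\ne0$. $\square$

## 4. Applications to the Minty principle for VOPs

Throughout this section we work in the standard case.

**Definition 4.1.** A family $\mathcal F$ of locally Lipschitz functions on $\mathbf R^n$ is *invariant* if $f\circ S\in\mathcal F$ for every $f\in\mathcal F$ and every similarity $S(x)=b+\lambda Ux$, where $\lambda>0$ and $U$ is orthogonal. We consider two properties, each required for all $f_1,\dots,f_\ell\in\mathcal F$ and all nonempty convex $K\subseteq\mathbf R^n$:

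$(E_\ell)$ every solution of the GGMVELP is efficient;

$(W_\ell)$ every solution of the GWMVELP is weakly efficient.

Invariance says that the hypothesis on an objective does not depend on the origin, the unit of length or the orientation of the axes. Convexity, pseudoconvexity and quasiconvexity are hypotheses of this kind.

Let $\mathcal S$ be the set of sections of members of $\mathcal F$. Each section $g(t)=f(a+tv)$ is understood to carry its data $(f,a,v)$, and we put
$$D_g(t)=\langle\partial^cf(a+tv),v\rangle,\quad P_g=\{t:\min D_g(t)>0\},\quad N_g=\{t:\max D_g(t)<0\}.$$
By Lemma 1.2, $P_g$ and $N_g$ are disjoint open sets. The function $g$ is strictly increasing on intervals in $P_g$ and strictly decreasing on intervals in $N_g$. Also $g'(t)\in D_g(t)$ whenever $g'(t)$ exists.

For $\beta\ne0$, the function $g(\alpha+\beta t)$ is a section of $f$ with associated sets $\beta D_g(\alpha+\beta t)$. The function $\check g(t)=-g(1-t)$ is a section of $-f$, and
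$$D_{\check g}(t)=D_g(1-t),\qquad\check g(1)-\check g(0)=g(1)-g(0). \tag{4.1}$$

**Lemma 4.2.** *Let $\mathcal F$ be invariant.*

(a) *$(E_\ell)$ holds if and only if, whenever $g_1,\dots,g_\ell\in\mathcal S$ and $(g_i(1)-g_i(0))_i\in Q$, the set $\prod_iD_{g_i}(t)$ meets $Q$ for some $t\in(0,1]$.*

(b) *$(W_\ell)$ holds if and only if $(0,1]\cap\bigcap_iN_{g_i}\ne\emptyset$ whenever $g_1,\dots,g_\ell\in\mathcal S$ and $g_i(1)<g_i(0)$ for all $i$.*

*Proof.* For sufficiency, take the sections through $\bar x$ and a point dominating it. For necessity, write $g_i(t)=f_i(a_i+tv_i)$ and choose similarities with $S_i(te_1)=a_i+tv_i$. By Lemma 1.2(2), the section $t\mapsto(f_i\circ S_i)(te_1)$ equals $g_i$ and has the same sets $D_{g_i}(t)$. Apply the assumed property to the functions $f_i\circ S_i$, with $K=[0,e_1]$ and $\bar x=0$. $\square$

Repeating an objective shows that $(E_\ell)$ implies $(E_k)$ for $k\le\ell$.

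**Theorem 4.3.** *Let $\mathcal F$ be an invariant family of real-analytic functions on $\mathbf R^n$, and let $\ell\ge2$. Then $(E_\ell)$ holds if and only if one of the following holds:*

(i) *all members are quasiconvex;*

(ii) *all members are quasiconcave;*

(iii) *$\ell\ge3$ and all members are pseudoquadratic;*

(iv) *$\ell=2$ and each member is quasiquadratic or a plane wave.*

*Proof.* *Sufficiency.* Cases (i) and (ii) follow from Theorem 2.2 with $\theta=0$ and $\theta=1$.

Let $f=\psi\circ q$ be pseudoquadratic. If $\nabla q(m)=0$, then (2.1) gives $f(m+v)=f(m-v)$ for all $v$, so $\nabla f(m)=0$. If $\nabla q(m)\neq0$, then $\langle\nabla q(m),v\rangle>0$ implies $\langle\nabla f(m),v\rangle\ge0$, so the nonzero vector $\nabla f(m)$ is a positive multiple of $\nabla q(m)$. By (2.1), $f$ is $\frac12$-quasiinvex and $\frac12$-pseudoinvex. Theorem 2.2 settles (iii).

In case (iv), every nonconstant section $g$ is a strictly increasing transform of a continuous piecewise affine function $z$ with slopes $\pm1$. One can take $z=\pm t$, $z=\pm|t-c|$ or, for a wave, the distance to its set of minimizers. Since $g'$ has finitely many zeros in $[0,1]$, the set $N_g\cap[0,1]$ has measure
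$$\tfrac12\big(1+z(0)-z(1)\big).$$
Suppose that $g_1(1)<g_1(0)$ and $g_2(1)\le g_2(0)$. Within $[0,1]$, we have $g_1'<0$ on a set of measure greater than $1/2$, and $g_2'\le0$ on a set of measure at least $1/2$. These sets meet in $(0,1]$, and Lemma 4.2 gives $(E_2)$.

*Necessity.* Assume $(E_\ell)$, and suppose that (i) and (ii) fail. Then some nonconstant section has a local maximum, and some nonconstant section has a local minimum.

Call $h\in\mathcal S$ a *cap* with vertex $\nu\in(0,1)$ if $h(0)=h(1)$, $h'>0$ on $[0,\nu)$ and $h'<0$ on $(\nu,1]$. Define a *cup* by reversing the signs of the derivative. Let $c$ be a local extremum point of a nonconstant section $g$. The zeros of $g'$ are isolated. Hence each $s<c$ sufficiently near $c$ has a partner $s'>c$ such that $g|_{[s,s']}$, rescaled to $[0,1]$, is a cap or a cup. In particular, both caps and cups exist.

Let $h$ be a cap with vertex $\nu$, and $k$ a cup with vertex $\mu$. Suppose that $\mu<\nu$. For small $\varepsilon>0$, the section $k_\varepsilon(t)=k((1-\varepsilon)t)$ satisfies $k_\varepsilon(1)<k_\varepsilon(0)$, while $P_h\cup P_{k_\varepsilon}\supseteq[0,1]$. This contradicts $(E_2)$, so $\nu\le\mu$. Either section may be reversed by $t\mapsto1-t$, and therefore
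$$\max\{\nu,1-\nu\}\le\min\{\mu,1-\mu\}.$$
Thus every cap and every cup has vertex $1/2$. In the preceding paragraph this means that $s'=2c-s$. By analyticity, $g$ is symmetric about $c$ on all of $\mathbf R$. By Theorem 3.4, each member of $\mathcal F$ is quasiquadratic or a plane wave. This completes the case $\ell=2$.

Let $\ell\ge3$. Apply Lemma 4.2 to a cap $h$, a cup $k$ and any $g\in\mathcal S$ with $g(1)<g(0)$. The inequalities $h'(t)\le0$ and $k'(t)\le0$ force $t=1/2$, where both derivatives vanish. Hence $g'(1/2)<0$. In other words, every $f\in\mathcal F$ satisfies
$$f(y)<f(x)\quad\Longrightarrow\quad\big\langle\nabla f\big(\tfrac{x+y}2\big),y-x\big\rangle<0. \tag{4.2}$$
If a section $g$ had a period $T>0$ and $g'(m)>0$, then $g(m+T-\varepsilon)<g(m-T+\varepsilon)$ for small $\varepsilon>0$, contrary to (4.2). So $\mathcal F$ contains no plane wave. Finally, if $q$ represents $f$ and $\nabla q(m)\ne0$, then (2.1) and (4.2) give $\nabla f(m)\ne0$. This proves (iii). $\square$

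**Remark 4.4.** The pseudoconvex objectives of [13] belong to case (i). For invariant analytic families, Theorem 4.3 lists every other possibility. The difference between two and three criteria is visible in
$$f(t)=\big(t(1-t),\ -t(1-t),\ -(t-\tfrac12)^3\big),\qquad K=[0,1].$$
All three components are quasiquadratic, so the principle holds for any two of them. For the triple, $0$ solves the GGMVELP but is dominated by $1$.

We turn to nonsmooth objectives. Call a locally Lipschitz function *admissible* if, for each of its sections $g$,
$$s<t,\quad g(t)<g(s)\quad\Longrightarrow\quad N_g\cap(s,t)\ne\emptyset.$$
By reversal, $g(t)>g(s)$ then implies $P_g\cap(s,t)\ne\emptyset$. By Lemma 4.2, the members of an invariant family are all admissible exactly when the scalar principle $(W_1)$ holds.

If $f$ or $-f$ is Clarke regular, then $D_g(t)=\{g'(t)\}$ almost everywhere, so $f$ is admissible. This includes all $C^1$, convex and concave functions.

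We say that $f$ has *no flat pieces* if every section that is constant on a nondegenerate interval is constant on $\mathbf R$.

**Lemma 4.5.** *Let $g$ be a section of an admissible function and let $\theta\in[0,1]$. Suppose that for all $L>0$, $x\in P_g$ and $y\in N_g$,*
$$g(x-\theta L)\le g(x+(1-\theta)L),\qquad g(y+\theta L)\le g(y-(1-\theta)L). \tag{4.3}$$

(a) *Assume that these inequalities are always strict, or that $g$ is constant on no nondegenerate interval. Then $g$ is quasiconvex if $\theta<1/2$, and quasiconcave if $\theta>1/2$.*

(b) *If $\theta=1/2$ and $g$ is constant on no nondegenerate interval, then $g$ is quasiquadratic.*

*Proof.* (a) If the conclusion fails, admissibility gives $x\in P_g$ and $y\in N_g$ with $L=(y-x)/(1-2\theta)>0$. Put
$$a=x-\theta L=y-(1-\theta)L,\qquad b=x+(1-\theta)L=y+\theta L.$$
Then (4.3) gives $g(a)\le g(b)\le g(a)$, which excludes strict inequalities. The map $(x,y)\mapsto(a,b)$ is a linear bijection, and $P_g$ and $N_g$ are open. Hence $g(a)=g(b)$ on a nonempty open set of pairs, and $g$ is constant on an interval. Both alternatives are contradicted.

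(b) By admissibility, $\overline{P_g}\cup\overline{N_g}=\mathbf R$. Let $Z=\overline{P_g}\cap\overline{N_g}$. By connectedness, an open interval disjoint from $Z$ misses $P_g$ or $N_g$, so $g$ is strictly monotone on it. Passing to the limit in (4.3) shows that $g$ is symmetric about each point of $Z$.

If $Z$ had two points, $g$ would have a period $T>0$. For $x\in P_g$ and $L=2(T-\varepsilon)$, (4.3) would give $g(x+\varepsilon)\le g(x-\varepsilon)$, which is false for small $\varepsilon>0$. So $Z$ has at most one point, and $g$ is strictly monotone, a valley or a hill. $\square$

**Theorem 4.6.** *Let $\mathcal F$ be an invariant family of admissible locally Lipschitz functions on $\mathbf R^n$.*

(a) *$(W_\ell)$ holds for all $\ell$ if and only if the members are all semistrictly quasiconvex, all semistrictly quasiconcave, or all quasiquadratic.*

(b) *$(E_\ell)$ holds for all $\ell$ if the members are all quasiconvex or all quasiconcave. If $(E_\ell)$ holds for all $\ell$ and neither of these cases occurs, then*
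$$g(x-r)<g(x+r)\qquad(g\in\mathcal S,\ x\in P_g,\ r>0), \tag{4.4}$$
*and every member with no flat pieces is quasiquadratic.*

*Proof.* We may assume that some member is nonconstant.

(a) For sufficiency, let $g_i(1)<g_i(0)$ for $i=1,\dots,\ell$. In the first case, each $g_i$ is strictly decreasing from $0$ to its smallest minimizer on $[0,1]$. In the second, (4.1) shows that each is strictly decreasing just to the left of $1$. In the third, (2.1) shows that each is strictly decreasing near $1/2$. So all $g_i$ are strictly decreasing on a common open subinterval of $(0,1)$. By admissibility, each open set $N_{g_i}$ is dense in this interval. They have a common point there, and Lemma 4.2 applies.

Conversely, assume $(W_\ell)$ for all $\ell$. By Lemma 4.2 and the finite intersection property, there is $\theta\in[0,1]$ such that
$$\theta\in\overline{N_g\cap(0,1]}\quad\text{for every }g\in\mathcal S\text{ with }g(1)<g(0). \tag{4.5}$$
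In particular, $\theta\in P_g$ implies $g(0)\le g(1)$. Applying this to $t\mapsto g(x+(t-\theta)L)$ and $t\mapsto g(y-(t-\theta)L)$ gives (4.3) for every section. By (4.1), replacing $\mathcal F$ by $-\mathcal F$ replaces $\theta$ by $1-\theta$ in (4.5). We may therefore assume $\theta\le1/2$.

*Case 1: $0<\theta\le1/2$.* We show that no member has flat pieces. Otherwise, after a reversal if necessary, some section $g$ is constant on an interval $[c-\delta,c]$, and $g(t_k)\ne g(c)$ for a sequence $t_k\downarrow c$. If $g(t_k)<g(c)$ infinitely often, rescale $[c-\delta,t_k]$ to $[0,1]$. Then (4.5) gives
$$\theta\ge\frac{\delta}{t_k-c+\delta}\longrightarrow1.$$
If $g(t_k)>g(c)$ infinitely often, the reversed intervals give $\theta=0$. Both conclusions are false. By Lemma 4.5, all sections are quasiconvex if $\theta<1/2$, and quasiquadratic if $\theta=1/2$. In the latter case, Theorem 3.2 finishes the proof.

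*Case 2: $\theta=0$.* Suppose that $a<c<b$ and $g(c)>M=\max\{g(a),g(b)\}$. Let $a'$ be the last point of $[a,c]$ at which $g=M$. Admissibility gives $x\in P_g\cap(a',c)$, and $g(x)>g(b)$ contradicts (4.3). So all sections are quasiconvex.

It remains to prove semistrictness when $\theta<1/2$. If $g(1)<g(0)\le g(s)$ with $0<s<1$, quasiconvexity makes $g$ constant on $[0,s]$. This was excluded in Case 1, and it contradicts (4.5) in Case 2.

(b) Let $g_1,\dots,g_\ell$ be quasiconvex sections with $(g_i(1)-g_i(0))_i\in Q$. Let $\tau_i$ be the largest minimizer of $g_i$ on $[0,1]$, and put $\tau=\min_i\tau_i$. All $g_i$ are nonincreasing on $[0,\tau]$. Also $g_j(\tau)<g_j(0)$ for some $j$. This is clear if $\tau=1$, and if $\tau=\tau_j<1$ then $g_j(\tau)<g_j(1)\le g_j(0)$.

By absolute continuity, there is $t\in(0,\tau)$ at which all $g_i$ are differentiable and $g_j'(t)<0$. Then $(g_i'(t))_i$ lies in $Q\cap\prod_iD_{g_i}(t)$, so $(E_\ell)$ holds. The quasiconcave case follows by (4.1).

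Now assume $(E_\ell)$ for all $\ell$. Consider the compact sets $[0,1]\setminus P_g$, where $g\in\mathcal S$ and $g(1)\le g(0)$. To any finite list of such sections we may add one with $g(1)<g(0)$. Lemma 4.2 then shows that these sets have the finite intersection property. Let $\theta$ be a common point.

Now $\theta\in P_g$ implies $g(0)<g(1)$, so (4.3) holds with strict inequalities for all sections. If the members are neither all quasiconvex nor all quasiconcave, Lemma 4.5(a) forces $\theta=1/2$. This gives (4.4). The last assertion follows from Lemma 4.5(b) and Theorem 3.2. $\square$

**Remark 4.7.** Since admissibility is equivalent to $(W_1)$, part (a) determines all invariant locally Lipschitz families that satisfy $(W_\ell)$ for every $\ell$. The failure for general quasiconvex functions noted in [8] agrees with it. In part (b), for nonanalytic families outside the quasiconvex and quasiconcave cases, we obtain only a necessary condition. Under one further closure property it becomes exact.

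**Corollary 4.8.** *Let $\mathcal F\subseteq C^1(\mathbf R^n)$ be invariant and closed under addition of linear functions. Then $(E_\ell)$ holds for all $\ell$ if and only if the members are all convex, all concave, or all polynomials of degree at most two.*

*Proof.* Sufficiency follows from Theorem 2.2. For necessity, use Theorem 4.6(b). If all linear perturbations of a function are quasiconvex, the function is convex: choose the perturbation that equalizes its values at the ends of a given segment. The concave case is analogous.

In the remaining case, apply (4.4) to $g(t)+\sigma t$ for all $\sigma\in\mathbf R$, and to the reversed sections. This gives
$$g(x+r)-g(x-r)=2rg'(x),$$
the classical midpoint identity for quadratics (compare [1]). Taking $r=1$ shows inductively that $g$ is smooth. Three differentiations in $r$ at $0$ then give $g'''=0$. As at the end of the proof of Theorem 3.2, every member is a polynomial of degree at most two. $\square$

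Finally, we consider the implication in [5, Theorem 3.9(b)].

**Theorem 4.9.** *Let $\mathcal F$ be an invariant family of admissible locally Lipschitz functions on $\mathbf R^n$, and let $\ell\ge2$. Every efficient solution solves the GGMVELP, for all $f_1,\dots,f_\ell\in\mathcal F$ and all nonempty convex $K$, if and only if all members are pseudoconvex. In that case the two solution sets coincide.*

*Proof.* For sufficiency, by Theorem 2.2 we need only check that a pseudoconvex $f$ is $0$-quasiinvex. Suppose that $f(y)\le f(x)$ and $\langle\xi,y-x\rangle>0$ with $\xi\in\partial^cf(x)$. Pseudoconvexity gives $f\ge f(x)\ge f(y)$ near $y$. Hence $0\in\partial^cf(y)$, and $y$ is a global minimizer. By Lemma 1.2(4), there is a point $z$ of differentiability with $\langle\nabla f(z),y-z\rangle>0$. Then $f(z)\le f(y)$, so $z$ is a minimizer and $\nabla f(z)=0$, a contradiction.

Conversely, suppose that a member is not pseudoconvex. It has a section $g$ with $g(0)<g(1)$ and $\min D_g(1)\le0$. Admissibility and rescaling give $h\in\mathcal S$ with $[0,1]\subseteq N_h$. Realize $(g,h,\dots,h)$ on $K=[0,e_1]$ as in Lemma 4.2, and let $\tau<1$ be the largest minimizer of $g$ on $[0,1]$. Within $[0,1]$, we have $g(t)>g(\tau)$ for $t>\tau$ and $h(t)>h(\tau)$ for $t<\tau$. Thus $\tau e_1$ is efficient. The test point $e_1$ shows that it does not solve the GGMVELP. $\square$

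**Remark 4.10.** Sufficiency in Theorem 4.9 is the known pseudoconvex principle; compare [4, 5, 13]. Necessity shows that, for invariant admissible families in the standard case, pseudoinvexity cannot be weakened in [5, Theorem 3.9(b)]. Part (a) of that theorem holds on the larger classes described in Theorems 4.3 and 4.6(b).
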